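# What Survives Predictive Compression: Statistical Queries, Samples, and Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Which properties of a predictive distribution does an optimally compressed representation keep? We study this question under predictive KL, with unrestricted encoders and decoders, for any source with finite predictive information. Let $\beta$ be the slope of the predictive rate–distortion curve. We prove that a near-optimal representation behaves like a statistical-query algorithm. Its decoder answers queries about the predictive law correctly, and it can itself be simulated from somewhat more precise queries. For finite-valued epistemic targets with bounded loss, this places the epistemic excess rate, up to a chosen additive slack, between two conditional rate–distortion functions. At fixed slack, both query precisions equal $\beta$ up to factors polynomial in the rate, the target entropy and $\log\beta$. At fixed accuracy, an optimal representation of rate $R\ge1$ can also be simulated from $O(\beta R^2)$ predictive samples, or from any optimal representation whose slope is larger by a sufficient multiple of $R^2$. Both orders are sharp. Below the second threshold, an optimal model can know almost perfectly which sensor is better while a more accurate optimal model is exactly independent of that fact.

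## 1 Introduction

An agent that compresses its history for prediction may later need to decide what to measure. The recent paper (3) shows that these goals can conflict even when measurement quality is a function of the predictive law. It measures the conflict by the *epistemic excess rate* $\Delta R_E$, the extra information needed to meet an epistemic tolerance on top of a predictive one. It computes or bounds this rate for independent Gaussian coordinates and Gaussian-family decoders. Its general separation criterion is only sufficient, and it requires a chosen split of the history into predictive and epistemic parts.

This leaves the main question open. If identifiability from the predictive law does not make a feature survive compression, what does?

Our answer is estimability by *statistical queries* (13), that is, from approximate expectations under the predictive law. Let $R_E^{\mathrm{SQ}}(m)$ be the rate that the epistemic target still requires after queries of precision $m$. For any source with finite predictive information and any finite-valued target with bounded loss, Theorem 7 gives

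$$\boxed{R_E^{\mathrm{SQ}}(m_+)\ \lesssim\ \Delta R_E\ \lesssim\ R_E^{\mathrm{SQ}}(m_-).}$$

Here $\lesssim$ hides a chosen additive slack in rate and distortion, and both sides use the same query budget. The precisions $m_\pm$ equal the slope $\beta$ up to factors polynomial in the rate, the target entropy, $\log\beta$ and the inverse slack. There is no dependence on dimension or alphabet size, and no assumption of independence, smoothness or Gaussianity.

The main step is a structure theorem for all near-optimal solutions of the information bottleneck (18). A solution of rate $R\ge1$ contains almost nothing beyond what is supplied by any one of the following:

- statistical queries of precision $\widetilde O(\beta R^2)$;
- $O(\beta R^2)$ independent draws from the predictive law;
- any optimal solution whose slope exceeds a constant times $\beta R^2$.

The third item says that optimal representations are approximately nested once their slopes are far enough apart. One two-sensor example shows that the order $\beta R^2$ is necessary in all three items.

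## 2 Setup: Predictive Compression

All spaces are standard Borel and logarithms are natural. We write $\mathsf H$ for entropy and $h_2$ for binary entropy.

A history $H\sim\mu$ determines a predictive law $K_H$, with the latent target already marginalized. We draw $Y\sim K_H$ and assume $I(H;Y)<\infty$. The outcome $Y$ may be a whole trajectory. Actions are fixed, or are drawn independently of $H$ and included in $Y$. The notation $Y^n$ means $n$ conditionally independent draws from $K_H$.

A representation $Z$ is any randomized function of $H$, with $Y\perp Z\mid H$. Its best predictive decoder is $Q_Z=\Pr(Y\in\cdot\mid Z)$, so

$$D_P^*(Z)=\mathbb E\,\mathrm{KL}(K_H\|Q_Z)=I(H;Y\mid Z).$$

The epistemic target $E=E(H)$ takes finitely many values. It could be the most informative sensor, or a quantized Fisher information. The loss $d_E\in[0,1]$ has finitely many reconstructions, and each value of $E$ has one with zero loss. Let $D_E^*(W)$ be the Bayes risk given a variable $W$. Following (3),

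$$R_P(D_P)=\inf\{I(H;Z):D_P^*(Z)\le D_P\}.$$

The function $R_{P,E}(D_P,D_E)$ adds the constraint $D_E^*(Z)\le D_E$, and $\Delta R_E=R_{P,E}-R_P$. Appending $E$ to $Z$ shows that $\Delta R_E\le\mathsf H(E)$.

**Definition 1 (Near-optimality).** For $\beta\ge1$, a representation is *$(\beta,\epsilon)$-optimal* if $I(H;Z)+\beta D_P^*(Z)$ is within $\epsilon$ of its infimum over all representations.

We call $\beta\ge1$ a *slope at $D_P$* if $R_P(D)\ge R_P(D_P)-\beta(D-D_P)$ for all $D$. The function $R_P$ is convex, finite on $(0,\infty)$, and at least $I(H;Y)-D$. Hence a slope exists whenever $0<D_P<I(H;Y)$. Any $Z$ with distortion at most $D_P$ and rate at most $R_P(D_P)+\epsilon$ is then $(\beta,\epsilon)$-optimal.

## 3 Epistemic Rates Given Queries and Samples

**Definition 2 (Query oracle).** A query is a measurable function $\phi$ of the outcome, with values in $[0,1]$. Write $K_H\phi$ for its expectation. An answer $v\in[0,1]$ is *$m$-valid* if

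$$\big|\sqrt v-\sqrt{K_H\phi}\big|\le m^{-1/2}.$$

An *$m$-oracle* returns $m$-valid answers. They may depend measurably on $H$, on private randomness and on the queries so far. A *$q$-query algorithm* makes at most $q$ adaptive queries. Its *transcript* consists of its independent random coins and the answers.

This is the square-root form (10) of the standard oracle $\mathrm{VSTAT}(m)$ (11). Its accuracy is comparable to that of an average of $m$ samples.

**Definition 3 (Residual epistemic rates).** For side information $W$, put

$$R_{E|W}(\Delta)=\inf_{p(t\mid e,w)}\{I(T;E\mid W):D_E^*(T,W)\le\Delta\}.$$

With $W$ denoting the transcript, put

$$R_E^{\mathrm{SQ}}(m,q;\Delta)=\sup_{m\text{-oracles}}\ \inf_{q\text{-query algorithms}}R_{E|W}(\Delta).$$

Neither $R_E^{\mathrm{SQ}}$ nor $R_{E|Y^n}$ refers to the predictive compression problem. They measure only how hard it is to estimate $E$.

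## 4 Collapse and General Separation

### 4.1 Collapse: a representation can supply its own evidence

**Theorem 4 (Self-generated evidence).** *Let $Z$ be $(\beta,\epsilon)$-optimal.*

*(a) Run any $q$-query algorithm on the answers $Q_Z\phi$. The probability that some answer is not $m$-valid is at most $m(\log(2q+1)+\epsilon)/\beta$.*

*(b) Draw $\widehat Y^n$ independently from $Q_Z$. Then*

$$\mathrm{KL}\big(P_{E,Y^n}\,\big\|\,P_{E,\widehat Y^n}\big)\le\frac{n(\mathsf H(E)+\epsilon)+\tfrac12n^2D_P^*(Z)}{\beta}.$$

If an answer were often wrong, naming the offending query would buy more prediction than it costs in rate (Appendix B). Part (a) holds however large the predictive distortion is.

### 4.2 Separation: a representation holds little else

**Definition 5 (Explanation).** A variable $W$ *explains $Z$ up to $(\eta,\rho)$* if some variable $Z^\circ$, defined jointly with $(H,W)$, has two properties:

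1. $(H,Z^\circ)$ has the law of $(H,Z)$ with $Z$ replaced by an erasure symbol $\bot$ on an event of probability at most $\eta$.
2. $I(Z^\circ;H\mid W)\le\rho$.

By Pinsker's inequality, sampling $Z^\circ$ from its law given $W$ then reproduces the law of $(H,Z)$ within total variation $\eta+\sqrt{\rho/2}$. So $W$ does as well as $Z$, up to this error, in every decision problem about $H$ with loss in $[0,1]$.

**Theorem 6 (Structure of near-optimal encoders).** *Let $Z$ be $(\beta,\epsilon)$-optimal, let $r\ge1+I(H;Z)$, and let $0<\eta\le\frac12$. In each case below, $W$ explains $Z$ up to $(\eta,\ \epsilon+2h_2(\eta))$.*

*(a) Queries. Suppose $m\ge3$, $m/\log m\ge1.2\cdot10^5\,\beta r^2/\eta^3$ and $q\ge me^{5r/\eta}$. For any $m$-oracle, $W$ is the transcript of a suitable $q$-query algorithm.*

*(b) Samples. $W=Y^n$ with $n\ge800\,\beta r^2/\eta^2$.*

*(c) Finer representations. $W$ is any $(\gamma,\epsilon')$-optimal representation with $\gamma\ge1600\,(2+\epsilon+\epsilon')\,\beta r^2/\eta^3$.*

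The proof resamples $Z$ given $W$. This saves the rate that $W$ does not explain. We bound the resulting predictive loss by what one further outcome would reveal about $Z$. As long as much of $Z$ is unexplained, further evidence must therefore make progress (Appendix C).

The algorithm in (a) may depend on the oracle's law. For finite alphabets and a fixed loss, one algorithm attains the resulting risk bound against all $4m$-oracles (Appendix C.5).

### 4.3 The excess rate

**Theorem 7 (Excess rate for arbitrary sources).** *Let $\beta$ be a slope at $D_P>0$, let $0<\eta\le\min(\frac12,D_E)$, and put $r=2+R_P(D_P)+\mathsf H(E)$. Define $m_+\ge3$, $q$ and $m_-$ by*

$$\frac{m_+}{\log m_+}=1.2\cdot10^5\,\frac{\beta r^2}{\eta^3},\qquad q=\lceil m_+e^{5r/\eta}\rceil,\qquad m_-=\frac{\eta\beta}{\log(2q+2)}.$$

*Then*

$$\boxed{R_E^{\mathrm{SQ}}(m_+,q;D_E+\eta)-2h_2(\eta)\ \le\ \Delta R_E\ \le\ R_E^{\mathrm{SQ}}(m_-,q;D_E-\eta)+h_2(\eta).}$$

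*If $n_+\ge800\,\beta r^2/\eta^2$ and $n_-\mathsf H(E)+n_-^2D_P\le\eta^2\beta$, then also*

$$R_{E|Y^{n_+}}(D_E+\eta)-2h_2(\eta)\ \le\ \Delta R_E\ \le\ R_{E|Y^{n_-}}(D_E-\eta)+h_2(\eta).$$

*Moreover, $\Delta R_E=0$ if $D_E^*(Y^{n_-})\le D_E-\eta$, or if some $q$-query algorithm has risk at most $D_E-\eta$ against every $m_-$-oracle.*

See Appendix D. For fixed $\eta$, the ratio $m_+/m_-$ is $O\big(r^2(r+\log\beta)\log(\beta r)\big)$. Information that the coarser queries reveal is free, and information that the finer queries miss is paid for nat by nat.

The parameters can be bounded without solving the compression problem. Comparison with the representation $Y^{\lceil\beta\rceil}$ gives

$$R_P(D_P)+\beta D_P\le2I(H;Y^{\lceil\beta\rceil}).$$

For a fixed finite outcome alphabet, the right side is $O(\log\beta)$ as $\beta\to\infty$. At fixed $\eta$ and bounded $\mathsf H(E)$, all four of $m_\pm$ and $n_\pm$ can then be taken to be $\beta^{1+o(1)}$.

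## 5 Forgetting and Sharpness

### 5.1 A two-sensor model

Fix $\beta\ge2$ and $\kappa\ge2$. Let $H=(V,X_0,X_1)$ have independent uniform coordinates. Here $V$ is a bit, and each $X_a$ has $e^L$ values, with $L\ge4\kappa$. Put $t=\kappa/L$.

At most one sensor $S\in\{0,1\}$ reports, with

$$\Pr(S=V\mid H)=\frac{1+t}{\beta},\qquad\Pr(S=1-V\mid H)=\frac{1-t}{\beta}.$$

A report is $Y=(S,X_S)$. Otherwise $S$ and $Y$ are blank. The bit $V$ names the more reliable sensor and is a function of $K_H$.

**Theorem 8 (A better predictor can forget the better sensor).** *In this model, let $\epsilon\le0.1$.*

*(a) Every $(\beta,\epsilon)$-optimal $Z$ has rate between $L/2$ and $2L+\log2$, and*
$$\mathsf H(V\mid Z)\le2\epsilon+5h_2(1/\kappa).$$

*(b) If $2\beta\le\gamma\le\beta L^2/(4\kappa^2)$, every $(\gamma,\epsilon)$-optimal $W$ has $I(V;W)\le2\epsilon$.*

*(c) For all $n$, $I(V;Y^n)\le2n\kappa^2/(\beta L^2)$.*

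*(d) If $m\le\beta L^2/(2\kappa^2)$, some $m$-oracle makes every transcript independent of $V$.*

At slope $\beta$, only the more reliable sensor's value is worth storing, and storing it reveals which sensor that is. At slope $2\beta$, both values are worth storing, and $V$ is no longer worth its cost (Appendix E.1).

Take $\kappa$ large and $\eta$ small, both fixed, and let $L$ grow. Then $\beta r^2$ cannot be replaced by $o(\beta r^2)$ in any part of Theorem 6. By Theorem 6(c), the forgotten bit returns at a larger constant multiple of $\beta L^2$.

### 5.2 Samples can be stronger than compression

**Proposition 9 (The square root is necessary).** *Let $\beta\ge1$ and $1/\beta\le D\le\beta$. Some model with $I(H;Y)\le D$ contains a fair bit $V$ such that:*

*(a) every $(\beta,\epsilon)$-optimal $Z$ has $I(H;Z)\le2\epsilon$;*

*(b) for $c\ge2$, any $n\ge c\sqrt{\beta/D}$ samples determine $V$ with error at most $32/c$.*

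See Appendix E.2. Thus the orders $\sqrt{\beta/D_P}$ and $\beta r^2$ in the sample form of Theorem 7 are both optimal in the worst case. The query form has no such quadratic gap in $\beta$.

## 6 Separation in Gaussian Sensing Models

Statistical-query lower bounds usually exhibit a reference law that answers almost every query. Theorem 7 turns such a law into an excess-rate bound.

**Corollary 10 (Reference-law separation).** *In the setting of Theorem 7, let $U$ be a function of $H$ and let $\bar K_U$ be a kernel. Suppose that for every $u$ and every query $\phi$, the answer $\bar K_u\phi$ fails to be $m_+$-valid with probability at most $p(u)$ given $U=u$. If $\mathbb E\,p(U)\le\eta/q$, then*

$$\Delta R_E\ge R_{E|U}(D_E+2\eta)-3h_2(\eta).$$

Now let $(U,V)$ have any fixed joint law, with $U$ real and of finite variance. Let $Y=(Y_P,Y_E)$ have independent blocks given $H$, with $Y_P\sim\mathcal N(U,\sigma^2)$. Consider two sensing blocks.

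1. *Uncertain target*, as in (3). Here $Y_E\sim\mathcal N(0,M+n(V))$, where $n(V)>0$ has finite variance, and $M\to\infty$. Put $k=0$.
2. *Hidden accurate direction.* Here $V$ is a bit, and $H$ also contains an independent uniform unit vector $w\in\mathbb R^d$. We take $Y_E\sim\mathcal N(0,I-\lambda Vww^\top)$ for fixed $\lambda\in(0,1)$, and $d\to\infty$. Put $k=\frac12(-\lambda-\log(1-\lambda))$.

**Corollary 11 (Dependent sources, unrestricted decoders).** *In either model, let $E$ be a finite-valued function of $(U,V)$. If $k<D_P<I(U;Y_P)$ and $D_E>0$, then $\liminf\Delta R_E\ge R_{E|U}(D_E)$.*

Proofs are in Appendix F. In the second model, the effect of $V$ on the predictive law stays constant in KL. Separation occurs because no short list of queries detects that effect.

## 7 Related Work and Discussion

The excess-rate problem and the first Gaussian sensing model come from (3). The features retained by the information bottleneck are known explicitly for jointly Gaussian variables (7). For general sources, the first departure from zero rate is governed by strong data processing (2; 20). A correspondence between $\beta$ and sample size appears in the comparison with mixture-model likelihoods in (16).

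The closest structural result is due to Armstrong (4), who develops an observation of Harremoës and Tishby (12). By averaging an encoder over the fibres of an exactly sufficient statistic, he shows that an $\epsilon$-optimal encoder spends at most $\epsilon$ nats beyond that statistic. Our resampling step follows this idea. Theorem 6 extends the conclusion, up to erasures and a small additive term, to finitely many samples, adversarially perturbed queries and other lossy representations.

Successive refinement can fail (9), and its exact and approximate forms for the bottleneck are studied in (6). Stiles and Wornell (17) exhibit reversals of allocation priority in which neither allocation decreases. Theorems 6(c) and 8 show that a feature can disappear entirely, and they determine the worst-case range of slopes over which this can happen.

Theorem 4(a) is related to regularity arguments for bounded tests (19), and Theorem 4(b) to decorrelation by conditioning (15). Our codebook uses soft covering (8). Lemma 16 is a version of known reverse data-processing inequalities (5; 14), with a proof included.

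**Limitations.** Theorem 7 leaves a gap polynomial in $r$ and $\log\beta$. We show that a factor $r^2$ is needed, but not that the whole gap is. The slack $\epsilon$ is measured in total nats. The simulators know the model and need not be efficient. Unbounded epistemic losses, history-dependent action selection and recursively updated memories are not covered.

## 8 Conclusion

Under predictive KL, near-optimal compression keeps what statistical queries can estimate, at a precision set by the slope of the rate–distortion curve. This gives two-sided bounds on the excess rate of finite epistemic tasks. Better prediction can destroy sensing information, but only over a range of slopes of order the squared rate.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

[2] V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

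[3] Anonymous. Epistemic representation under predictive compression: Separation, excess rate, and collapse. Submitted to ICLR 2027.

[4] J. Armstrong. Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence. arXiv:2604.26744, 2026.

[5] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 2021.

[6] H. Charvin, N. Catenacci Volpi, and D. Polani. Exact and soft successive refinement of the information bottleneck. *Entropy*, 2023.

[7] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.

[8] P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 2013.

[9] W. Equitz and T. Cover. Successive refinement of information. *IEEE Transactions on Information Theory*, 1991.

[10] V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

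[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

[12] P. Harremoës and N. Tishby. The information bottleneck revisited or how to choose a good distortion measure. In *ISIT*, 2007.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[14] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 2024.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[16] N. Slonim and Y. Weiss. Maximum likelihood and the information bottleneck. In *NeurIPS*, 2002.

[17] N. Stiles and G. Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.

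[18] N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In *Allerton Conference*, 1999.

[19] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[20] T. Wu, I. Fischer, I. Chuang, and M. Tegmark. Learnability for the information bottleneck. arXiv:1907.07331, 2019.

## A Foundations

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $\phi$ with values in $[0,1]$, we use the standard inequalities

$$\big(\sqrt{P\phi}-\sqrt{Q\phi}\big)^2\le\mathrm{Hel}^2(P,Q)\le\mathrm{KL}(P\|Q).\tag{A.1}$$

If $Z$ is $(\beta,\epsilon)$-optimal and $(Z,T)$ is a representation, comparing their objectives gives

$$\beta I(T;Y\mid Z)\le I(T;H\mid Z)+\epsilon.\tag{A.2}$$

**Lemma 12 (Erasure).** *Let $P^\circ$ be a law of $(X,S)$, and let $\Pi\le P^\circ$ be a measure of mass at least $1-\eta$, with $\eta\le\frac12$. Under $P^\circ$, draw $T^\circ$ from a channel $p(\cdot\mid x,s)$ with probability $d\Pi/dP^\circ$, and put $T^\circ=\bot$ otherwise. For every kernel $\pi(\cdot\mid s)$,*

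$$I(T^\circ;X\mid S)\le h_2(\eta)+\int\mathrm{KL}\big(p(\cdot\mid x,s)\,\|\,\pi(\cdot\mid s)\big)\,d\Pi.$$

*Proof.* Put $k=d\Pi/dP^\circ$ and $\bar k=\mathbb Ek$. The conditional information is at most the expected divergence from the reference kernel $\bar k\pi+(1-\bar k)\delta_\bot$. That divergence equals the displayed integral plus $h_2(\bar k)-\mathbb Eh_2(k)$, and $h_2(\bar k)\le h_2(\eta)$. □

**Lemma 13 (Substitution).** *Let $\widehat W$ be generated from $X$ using independent randomness. If the laws of $(E,\widehat W)$ and $(E,W)$ are within total variation $\eta\le\frac12$, then*

$$D_E^*(X)\le D_E^*(W)+\eta,\qquad R_{E|X}(\Delta+\eta)\le R_{E|W}(\Delta)+h_2(\eta).$$

*Proof.* The first claim is immediate. For the second, take a channel $T$ that is feasible for $R_{E|W}(\Delta)$. Apply Lemma 12 to $P^\circ=P_{E,\widehat W}$, with $\Pi$ the minimum of the two laws and $\pi=P_{T|W}$. The result has distortion at most $\Delta+\eta$, and

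$$I(\widehat W,T^\circ;E\mid X)=I(T^\circ;E\mid X,\widehat W)\le I(T^\circ;E\mid\widehat W)\le I(T;E\mid W)+h_2(\eta).$$

The first inequality holds because $T^\circ$ is generated from $(E,\widehat W)$. □

## B Collapse Proofs

*Proof of Theorem 4(a).* Append the algorithm's coins to $Z$, which changes neither rate nor distortion. The queries $\phi_i$ are now functions of $Z$. Let $T$ record the index and sign of the first invalid answer, with $T=0$ if there is none. Then $I(T;H\mid Z)\le\log(2q+1)$.

Fix $Z$ and a nonzero value of $T$, with index $i$. The value $K_H\phi_i$ then lies on one fixed side of the interval of values for which the answer is valid. So does its conditional mean. By (A.1), $\mathrm{KL}(P_{Y|Z,T}\|Q_Z)\ge1/m$ on this event. Hence $I(T;Y\mid Z)\ge\Pr(T\ne0)/m$, and (A.2) finishes the proof. □

*Proof of Theorem 4(b).* Adjoin $Z$ to both laws. By the chain rule, the divergence is at most $\sum_{i\le n}I(Y_i;E,Y^{i-1}\mid Z)$. By (A.2), $\beta$ times the $i$th term is at most

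$$I(E,Y^{i-1};H\mid Z)+\epsilon\le\mathsf H(E)+(i-1)D_P^*(Z)+\epsilon.$$

Sum over $i$. □

## C General Separation Proofs

### C.1 Continuity of mutual information

**Lemma 14.** *Let $P,P'$ be laws of $(A,B,Y)$ with the same $(A,B)$-marginal and with $B$ finite. Suppose every nonzero $P(b\mid a)$ is at least $1/\Lambda$. Then*

$$\Big|\sqrt{I_P(B;Y\mid A)}-\sqrt{I_{P'}(B;Y\mid A)}\Big|\le\sqrt{2+\log\Lambda}\ \mathrm{Hel}(P,P').$$

*Proof.* Put $\psi(x)=x\log x-x+1$. For $x>0$,

$$x\log^2x\le(2+\log_+x)\,\psi(x).$$

For $x=e^{-s}\le1$, this is the inequality $e^s\ge1+s+s^2/2$. For $x=e^s\ge1$, it is $(2+s)e^{-s}\ge2-s$, which follows by differentiation.

Fix $\pi=P(\cdot\mid a)$, restricted to its support. For a positive vector $f$, put $x=f^2/\|f\|_\pi^2\le\Lambda$ and

$$F(f)^2=\mathbb E_\pi[f^2\log x]=\|f\|_\pi^2\,\mathbb E_\pi\psi(x).$$

Where $F>0$, its gradient in $L^2(\pi)$ is $f\log x/F$. The squared norm of this gradient is

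$$\frac{\mathbb E_\pi[x\log^2x]}{\mathbb E_\pi\psi(x)}\le2+\log\Lambda.$$

By continuity, $F$ is $\sqrt{2+\log\Lambda}$-Lipschitz on the nonnegative orthant.

Choose a dominating measure $\omega$ on $(A,Y)$ and write $dP=P(b\mid a)f_b(a,y)^2\,d\omega$. Define $f'$ likewise. Then $I_P=\int F(f)^2d\omega$ and $\mathrm{Hel}^2(P,P')=\int\|f-f'\|_\pi^2\,d\omega$. The triangle inequality in $L^2(\omega)$ gives the claim. □

### C.2 The exchange inequality

**Lemma 15.** *Let $(C,J)$ be $(\beta,\epsilon)$-optimal with rate $R$, where $J$ is uniform on $N\ge2$ values given $C$. Let $W$ be generated from $(H,C)$ using independent randomness. Put*

$$g=I(J;H\mid C,W),\qquad\delta=\mathbb E\,\mathrm{Hel}^2(P_{Y|C,W,J},P_{Y|C,W}),\qquad e_N=\frac{1+2\log N}{N}.$$

*Then*

$$(g-\epsilon-e_N)_+^2\le80(1+\log N)\,\beta R\,\delta.$$

*Proof.* Put $u=g-\epsilon-e_N$ and assume $u>0$. Since $g\le R$, both $u$ and $\epsilon$ are at most $R$.

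*Resampling.* Draw $J'$ from $P_{J|C,W}$ using fresh randomness. The matrix $\pi_C(j,j')=\Pr(J=j,J'=j'\mid C)$ is symmetric. By Jensen's inequality, its diagonal entries are at least $N^{-2}$. Define

$$J^*=\begin{cases}J'&\text{if }\pi_C(J,J')\ge N^{-3},\\ J&\text{otherwise.}\end{cases}$$

The pair $(J,J^*)$ is exchangeable given $(C,W)$, and $\Pr(J^*\ne J')\le1/N$. Every nonzero value of $P(J^*\mid C,J)$ is at least $N^{-2}$.

*Rate saved.* Fano's inequality gives $\mathsf H(J^*\mid J')\le e_N$. Also

$$I(J';H\mid C)\le I(J';W\mid C)=I(J;W\mid C)=I(J;H\mid C)-g.$$

So $(C,J^*)$ has rate at most $R-g+e_N$. Put $a=I(J^*;Y\mid C,J)$ and $b=I(J;Y\mid C,J^*)$. Near-optimality and the chain rule give

$$u\le\beta\big[I(J;Y\mid C)-I(J^*;Y\mid C)\big]=\beta(b-a).$$

Since $J^*$ is a function of $(C,J,J')$, inequality (A.2) gives

$$\beta a\le I(J';H\mid C,J)+\epsilon\le I(J';W\mid C)+\epsilon\le2R.$$

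*Prediction lost.* Change the law of $(C,W,J,J',Y)$ by drawing $Y$ from $P_{Y|C,W}$. This moves it by Hellinger distance $\sqrt\delta$. Under the new law, $(C,J,J^*,Y)$ and $(C,J^*,J,Y)$ have the same distribution. Under the original law, their distributions are therefore within $2\sqrt\delta$.

Apply Lemma 14 with $\Lambda=N^2$. With $s=2(1+\log N)\beta\delta$, it gives $\sqrt{\beta b}\le\sqrt{\beta a}+2\sqrt s$. Hence

$$u\le4\sqrt{2Rs}+4s.$$

If $s\ge R/40$, then $u^2\le R^2\le40Rs$. Otherwise $u^2\le(4\sqrt2+4/\sqrt{40})^2Rs\le40Rs$. □

### C.3 Reduction to a finite codebook

Take $Z$ as in Theorem 6, with law $\nu$ and rate $R\le r-1$. Put $N=\lceil e^{4r/\eta}\rceil$, so that $1+\log N\le5r/\eta$ and $e_N\le\eta/2$.

Choose $J$ uniformly, set $C_J=Z$, and draw the other $N-1$ entries of $C$ independently from $\nu$. We call this the *planted law*. The pair $(C,J)$ has the same rate and distortion as $Z$, and $J$ is independent of $C$.

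Under the *fresh law* $P^\circ$, the codebook $C\sim\nu^N$ is independent of $H$. Let $\iota=\log\frac{dP_{HZ}}{d(\mu\otimes\nu)}$. The planted law of $(H,C)$ has density

$$\ell(h,c)=\frac1N\sum_je^{\iota(h,c_j)}$$

with respect to the fresh law.

Drop from this sum the terms with $\iota>\frac12\log N$. The remaining sum has conditional variance at most $N^{-1/2}$ given $H$. Also $\mathbb E\,\iota(H,Z)_+\le R+1/e$. Therefore

$$\mathbb E^\circ(1-\ell)_+\le\Pr\big(\iota(H,Z)>\tfrac12\log N\big)+\tfrac12N^{-1/4}\le\frac{2(R+1)}{\log N}\le\frac\eta2.$$

Let $G=\{\ell\le2\}$. We have $P^\circ(G^c)\le\mathbb E^\circ(\ell-1)_+=\mathbb E^\circ(1-\ell)_+$. So the measure $\Pi=\min(1,\ell)\mathbf 1_GP^\circ$ has mass at least $1-\eta$. It lies below both the fresh law and the planted law restricted to $G$.

For $X$ generated from $(H,C)$, define under the planted law

$$g(X)=\Pr(G)\,I(J;H\mid C,X,G),$$

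$$\delta(X)=\mathbb E\big[\mathbf 1_G\,\mathrm{Hel}^2(P_{Y|C,X,G,J},P_{Y|C,X,G})\big].$$

Here and below, conditioning on $G$ means conditioning on that event. Put $u(X)=g(X)-\epsilon-\eta/2$ and $\Gamma=400\beta r^2/\eta$.

Apply Lemma 15 to the variable that equals $(0,X)$ on $G$ and $(1,H)$ off $G$. The complement of $G$ contributes nothing to either quantity, so

$$u(X)_+^2\le\Gamma\,\delta(X).\tag{C.1}$$

If $(X,X')$ is generated from $(H,C)$, the chain rule gives

$$g(X)-g(X,X')=\Pr(G)\,I(J;X'\mid C,X,G).\tag{C.2}$$

**It suffices to reach $u(X)\le\eta/2$.** To see this, generate $X$ by the same kernel under the fresh law. Apply Lemma 12 with the measure $\Pi$, the planted channel $P_{J|H,C}$ and the reference kernel $P_{J|C,X,G}$. It produces an index $J^\circ$ with

$$I(J^\circ;H\mid C,X)\le h_2(\eta)+g(X)\le\epsilon+2h_2(\eta),$$

where we used $\eta\le h_2(\eta)$.

Put $Z^\circ=C_{J^\circ}$, or $\bot$ if $J^\circ=\bot$. Since $\Pi$ lies below the planted law, the unerased part of the law of $(H,Z^\circ)$ lies below $P_{HZ}$. It has mass at least $1-\eta$. So $(C,X)$ explains $Z$ as required.

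If $X$ is generated from $H$ alone, the fresh codebook is independent of $(H,X)$. In that case $I(Z^\circ;H\mid X)\le I(J^\circ;H\mid C,X)$, and $X$ alone explains $Z$.

### C.4 Proof of Theorem 6(b) and (c)

*Samples.* Put $u_n=u(Y^n)$. By (C.2), (A.1) and (C.1),

$$u_n-u_{n+1}\ge\delta(Y^n)\ge(u_n)_+^2/\Gamma.$$

While the sequence is positive, $1/u_n$ grows by at least $1/\Gamma$ per step. Hence $u_n\le\Gamma/n$, which is at most $\eta/2$ for the stated $n$. □

*Finer representations.* Generate $W$ from $H$ independently of $(C,J)$. On $G$, put $T=(C,J)$ and $T_0=C$. Off $G$, put $T=T_0=\bot$.

The law of $T_0$ given $(H,W)$ is at most $2\nu^N+\delta_\bot$, a measure of mass $3$. So $I(T_0;H\mid W)\le\log3$, and

$$I(T;H\mid W)\le\log3+g(W),\qquad I(T;Y\mid W)\ge I(T;Y\mid W,T_0)\ge\delta(W).$$

Apply (A.2) to $W$ and combine it with (C.1). With $u=u(W)$,

$$\gamma u_+^2\le\Gamma\,(u+\epsilon+\eta/2+\log3+\epsilon').$$

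If $u>\eta/2$, division by $u^2$ gives $\gamma<4\Gamma(2+\epsilon+\epsilon')/\eta^2$. This contradicts the hypothesis. □

### C.5 Proof of Theorem 6(a)

**Lemma 16 (One test suffices).** *For laws $P,Q$ and $m\ge3$, some likelihood-ratio threshold set $A$ satisfies*

$$\mathrm{Hel}^2(P,Q)\le\frac2m+4\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\log m.$$

*Proof.* For $s\in(0,1)$, let $A_s=\{\sqrt{dQ}<(1-s)\sqrt{dP}\}$. Let $\Delta$ be the supremum of $|\sqrt{P(A)}-\sqrt{Q(A)}|$ over these sets with rational $s$, and over their analogues with $P$ and $Q$ exchanged.

Since $Q(A_s)\le(1-s)^2P(A_s)$, we have $P(A_s)\le\Delta^2/s^2$. This extends to all $s$ by monotonicity. The region where $dP>dQ$ contributes

$$\int_0^12sP(A_s)\,ds\le\frac1m+\Delta^2\log m$$

to $\mathrm{Hel}^2$, as we see by splitting the integral at $m^{-1/2}$. The opposite region obeys the same bound. Choose the first set in this countable family whose squared gap is at least $\Delta^2/2$. This choice is measurable in any parameters. □

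*Proof of Theorem 6(a).* Fix the oracle. The algorithm uses the codebook $C$ as its coins and works in rounds. Its queries are defined through the planted law, and it is run under the fresh law.

Let $X$ be the answers so far. For each $j\le N$, the algorithm queries the indicator of the set $A_j$ that Lemma 16 assigns to the pair $P_{Y|C,X,G,J=j}$ and $P_{Y|C,X,G}$. Let $\Delta_j$ be the gap between the square roots of the two probabilities of $A_j$. Then

$$\delta(X)\le\frac2m+4\log m\cdot\mathbb E[\mathbf 1_G\Delta_J^2].$$

Let $X'=(v_1,\dots,v_N)$ be the new answers, and condition on $(C,X,G)$. By validity and Minkowski's inequality, $\sqrt{\mathbb Ev_j}$ is within $m^{-1/2}$ of $\sqrt{\mathbb EK_H(A_j)}$. The same holds after conditioning also on $J=j$. Thus

$$\Big|\sqrt{\mathbb E[v_j\mid J=j]}-\sqrt{\mathbb Ev_j}\Big|\ge\Delta_j-2m^{-1/2}.$$

Apply (A.1) to the two laws of $X'$, and then use (C.2):

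$$g(X)-g(X,X')\ge\mathbb E\big[\mathbf 1_G(\Delta_J-2m^{-1/2})_+^2\big]\ge\frac{\delta(X)-2/m}{8\log m}-\frac4m.$$

The last step uses $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$.

While $u(X)>\eta/2$, inequality (C.1) gives $\delta(X)>\eta^2/(4\Gamma)\ge75(\log m)/m$. Each such round lowers $g$ by at least $1/m$. Initially $g\le R$, so $u\le\eta/2$ after $\lceil mR\rceil$ rounds. The number of queries is at most $Nmr\le me^{5r/\eta}$. By Appendix C.3, the transcript $(C,X)$ explains $Z$. □

*One algorithm for all oracles.* Suppose $H$ and $Y$ are finite, and fix the loss. Round the square root of each answer of a $4m$-oracle down to a multiple of $(4m)^{-1/2}$. The result is an $m$-oracle with finitely many possible answers. With indicator queries, the game between such oracles and $q$-query decision rules is finite. Against each mixed oracle, some rule has risk at most $D_E^*(Z)+\eta+\sqrt{\epsilon/2+h_2(\eta)}$. The minimax theorem gives one randomized rule with this bound against all of them.

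## D Proof of the Excess-Rate Theorem

*Lower bounds.* For $0<\xi\le1$, choose $Z$ that meets both constraints with rate at most $R_{P,E}+\xi$. This rate is at most $r-1$, and $Z$ is $(\beta,\Delta R_E+\xi)$-optimal.

Let $W$ be $Y^{n_+}$, or the transcript supplied by Theorem 6(a) for a given $m_+$-oracle. Decoding $Z^\circ$ as if it were $Z$ gives distortion at most $D_E+\eta$. Therefore

$$R_{E|W}(D_E+\eta)\le I(Z^\circ;H\mid W)\le\Delta R_E+\xi+2h_2(\eta).$$

Take the infimum over algorithms and the supremum over oracles, and let $\xi\downarrow0$.

*Upper bounds.* Choose $Z$ with distortion at most $D_P$ and rate at most $R_P+\xi$. Appending a description generated from $(E,Z)$ shows that

$$\Delta R_E\le\xi+R_{E|Z}(D_E).$$

For samples, take $W=Y^{n_-}$ and $\widehat W=\widehat Y^{n_-}$. For small $\xi$, Theorem 4(b) and Pinsker's inequality verify the hypothesis of Lemma 13.

For queries, consider the oracle that answers $Q_Z\phi$ when this is $m_-$-valid, and $K_H\phi$ otherwise. Let $W$ be the transcript of any $q$-query algorithm against it. Let $\widehat W$ be the transcript when every answer is $Q_Z\phi$. For small $\xi$, Theorem 4(a) gives $\Pr(W\ne\widehat W)\le\eta$.

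In both cases, Lemma 13 gives $R_{E|Z}(D_E)\le R_{E|W}(D_E-\eta)+h_2(\eta)$. Optimize the algorithm and let $\xi\downarrow0$. If $D_E^*(W)\le D_E-\eta$, the same lemma shows that $Z$ itself is feasible, so $\Delta R_E=0$. □

*The bound following Theorem 7.* The increments $I(H;Y_{i+1}\mid Y^i)$ are nonincreasing. Hence $D_P^*(Y^k)\le I(H;Y^k)/k$, and for $k=\lceil\beta\rceil$ the objective of $Y^k$ is at most $2I(H;Y^k)$. Every objective is at least $R_P(D_P)+\beta D_P$. On an alphabet of size $s$, the empirical distribution is sufficient, so $I(H;Y^k)\le s\log(k+1)$.

## E Sharpness Proofs

We use the following strong data-processing inequality (1; 2). Let $X$ be uniform on $\{\pm1\}^d$, and obtain $X'$ by flipping each coordinate independently with probability $(1-a)/2$. If $Z-X-X'$ is a Markov chain, then

$$I(Z;X')\le a^2I(Z;X).\tag{E.1}$$

Optimality at slope $\gamma$ means maximizing $F_\gamma(Z)=\gamma I(Z;Y)-I(Z;H)$.

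### E.1 Proof of Theorem 8

Put $i_+=I(Z;X_V\mid V)$ and $i_-=I(Z;X_{1-V}\mid V)$. Both lie in $[0,L]$, and independence gives

$$\beta I(Z;Y\mid V)=(1+t)i_++(1-t)i_-,\qquad I(Z;H)\ge I(Z;V)+i_++i_-.\tag{E.2}$$

*(a)* Use (E.2) and the identity $I(Z;Y)=I(V;Y)+I(Z;Y\mid V)-I(V;Y\mid Z)$. The representation $(V,X_V)$ has $F_\beta=\beta I(V;Y)+tL-\log2$. Comparison with it yields

$$t(L-i_++i_-)+\beta I(V;Y\mid Z)\le\mathsf H(V\mid Z)+\epsilon.\tag{E.3}$$

In particular, $L-i_++i_-\le0.8L/\kappa$. So the rate is at least $i_+\ge L/2$, and it is at most $\mathsf H(H)=2L+\log2$.

For $a\in\{0,1\}$, let $B_a(Z)$ be the set of $x$ with $\Pr(X_a=x\mid Z,V=a)\ge e^{-L/2}$. It has at most $e^{L/2}$ elements. From $(Z,X_a)$, guess $V=a$ exactly when $X_a\in B_a(Z)$.

- Given $V=a$, Markov's inequality bounds the error by $2\mathsf H(X_a\mid Z,V=a)/L$.
- Given $V\ne a$, the event would have probability at most $e^{-L/2}$ if $Z$ and $X_a$ were independent. Data processing bounds the error by $2\big(I(Z;X_a\mid V\ne a)+\log2\big)/L$.

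Averaged over $V$ and $a$, the error is at most $(L-i_++i_-+\log2)/L\le1/\kappa$. Fano's inequality and concavity give $\sum_a\mathsf H(V\mid Z,X_a)\le2h_2(1/\kappa)$.

Each event $\{S=a\}$ has probability $1/\beta$, and conditioning on it multiplies the law of $(H,Z)$ by $1\pm t$. A conditional entropy is a minimum of expected nonnegative losses, so it changes by a factor in $[1-t,1+t]$. Thus

$$\beta I(V;Y\mid Z)\ge\sum_aI(V;X_a\mid Z,S=a)\ge2(1-t)\mathsf H(V\mid Z)-2(1+t)h_2(1/\kappa).$$

Insert this in (E.3) and use $t\le\frac14$.

*(b)* Since $V\perp Y\mid S$, every representation $Z$ satisfies $I(Z;Y)\le I(Z;S)+I(Z;Y\mid V)$. By (E.1), $I(Z;S)\le(2t^2/\beta)I(Z;V)$. For the stated $\gamma$, we have $2\gamma t^2/\beta\le\frac12$ and $(1-t)\gamma/\beta\ge1$. So (E.2) gives

$$F_\gamma(Z)\le2L(\gamma/\beta-1)-\tfrac12I(Z;V).$$

The representation $(X_0,X_1)$ attains $2L(\gamma/\beta-1)$, which proves the claim.

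*(c)* We have $I(V;Y^n)\le I(V;Y^n\mid X_0,X_1)\le nI(V;S)\le2nt^2/\beta$.

*(d)* Let $\bar K$ be the law of $Y$ given $(X_0,X_1)$. Then $\mathrm{Hel}^2(K_H,\bar K)\le2t^2/\beta\le1/m$. By (A.1), the answers $\bar K\phi$ are $m$-valid, and they do not involve $V$. □

### E.2 Proof of Proposition 9

Put $d=\lfloor4\beta D\rfloor\ge3\beta D$ and $a^2=1/(2\beta)$. Let $H=(V,X)$, with $V\in\{0,1\}$ and $X\in\{\pm1\}^d$ independent and uniform. Given $H$, let the coordinates of $Y\in\{\pm1\}^d$ be independent with means $aVX_i$. Then $I(H;Y)\le da^2/2\le D$.

Since $Y$ is independent of $V$, inequality (E.1) gives $I(Z;Y)\le I(Z;Y\mid V)\le a^2I(Z;H)$. So $F_\beta(Z)\le-\frac12I(Z;H)$, while a constant representation has $F_\beta=0$. This proves (a).

For (b), consider $\sum_{k<l}\langle Y_k,Y_l\rangle$. Given $H$, its mean is $V\binom n2da^2$, and its variance is at most $\binom n2d(1+2na^2)$. Threshold it at half the nonzero mean. By Chebyshev's inequality, the error is at most

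$$\frac{64}{3}\Big(\frac{\beta}{n^2D}+\frac1{nD}\Big)\le\frac{64}{3}\Big(\frac1{c^2}+\frac1c\Big)\le\frac{32}{c}.\qquad\square$$

## F Proofs for the Gaussian Sensing Models

*Proof of Corollary 10.* Use the oracle that answers $\bar K_U\phi$ when this is valid, and $K_H\phi$ otherwise. Let $\widehat W$ be the transcript when every answer is $\bar K_U\phi$. Its queries depend only on $U$ and the coins. By a union bound, it equals the true transcript $W$ with probability at least $1-\eta$. Lemma 13 gives

$$R_{E|W}(D_E+\eta)\ge R_{E|U}(D_E+2\eta)-h_2(\eta)$$

for every algorithm. Apply Theorem 7. □

*Proof of Corollary 11.* Let $\bar K_u$ have first block $\mathcal N(u,\sigma^2)$. Let its second block be $\mathcal N(0,M+\mathbb En(V))$ in model 1 and $\mathcal N(0,I)$ in model 2.

In model 1, Taylor's theorem gives $\mathbb E\,\mathrm{KL}(K_H\|\bar K_U)\le\mathrm{Var}(n(V))/(4M^2)$, as in Appendix I.5 of (3). In model 2, this divergence is at most $k$.

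Encode $U$ alone and decode with $\bar K_{\widehat U}$. This shows that $R_P(D)$ stays bounded in the limit for each fixed $D>k$. The slope inequality at $D=(k+D_P)/2$ then bounds $\beta$. So, for fixed $\eta$, both $m_+$ and $q$ stay bounded. It remains to show that $\mathbb Ep(U)\to0$.

In model 1, (A.1) and Markov's inequality allow $p(U)=m_+\mathbb E[\mathrm{KL}(K_H\|\bar K_U)\mid U]$. Its mean tends to zero.

In model 2, let $L_w$ be the density of $\mathcal N(0,I-\lambda ww^\top)$ with respect to $\mathcal N(0,I)$. Gaussian integration gives

$$0\le\langle L_w-1,L_{w'}-1\rangle=\big(1-\lambda^2\langle w,w'\rangle^2\big)^{-1/2}-1\le\frac{\lambda^2\langle w,w'\rangle^2}{1-\lambda^2}.$$

By the Schur test, this Gram kernel has operator norm at most $\theta=\lambda^2/((1-\lambda^2)d)$. Hence $\mathbb E[(K_H\phi-\bar K_u\phi)^2\mid U=u]\le\theta$ for every query. An invalid answer requires $|K_H\phi-\bar K_u\phi|>1/m_+$. So we may take $p=m_+^2\theta$, which tends to zero.

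Corollary 10 now gives $\liminf\Delta R_E\ge R_{E|U}(D_E+2\eta)-3h_2(\eta)$. The function $R_{E|U}$ is finite and convex, hence continuous at $D_E>0$. Let $\eta\downarrow0$. □
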